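# A sharp memory–leakage bound for split learning of nearly orthogonal classes

Claude

*Autonomous unpublished manuscript*

**Split learning lets a device with little memory, such as a smart meter, train a model that it cannot hold while its raw records stay local. Here we bound how much the server must nevertheless learn about those records. The bound covers every one-pass protocol between a device that retains $S$ bits and a single server of unlimited computing power. Let the target be one of $2^P$ classifiers with pairwise correlations at most $2^{-\kappa/2}$, where $\kappa=o(P)$ and both $P$ and the number of records are $2^{o(\kappa)}$. Then even weak learning, with probability $1-o(1)$, reveals at least $\kappa(P-S)-o(\kappa P)$ bits about the records beyond the target itself. We give a matching protocol for an explicit, efficiently learnable class on $d$-bit inputs. There, a device whose memory is a fraction $\alpha\le1$ of the model size has optimal leakage $(1-\alpha+o(1))Pd$. Each bit of the model that does not fit on the device thus costs one raw record. For the same class, differential privacy requires $(1-o(1))P$ bits on the device. With $P+1$ bits the leakage becomes exponentially small, although learning without a server needs $\Omega(Pd)$ bits.**

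Devices that collect sensitive data are often too small to learn from them. Split learning addresses this by keeping a small part of the model on the device and moving the rest to a server [1,2]. Li, Qin, Poor and Wang [3] demonstrated the approach on smart meters with 192 KB of memory. They chose the split ratio to minimize training time, and protected privacy by keeping the first and last layers on the meter. Attacks on intermediate activations show that such a design need not hide the data [4], and defences have been proposed that control what particular activations reveal [5]. This leaves a basic question. Can any protocol borrow a server's memory without paying for it in privacy, and if not, what is the price?

Three lines of theory come close to this question. Memory–sample lower bounds began with Raz's theorem on parity learning [6]. They now cover general weakly correlated classes [7,8], noisy labels [9] and some natural models [10], but they do not apply once a server supplies storage. Memorization bounds measure what a trained model reveals beyond the data distribution [11–13]. They constrain the output rather than the training process, and they weaken as the sample grows. Finally, protocols that send private or short messages about one record at a time reduce to statistical queries [14,15]. A device that can combine several records in secret escapes that reduction. Space lower bounds for differential privacy are also known [16,17], but they concern algorithms without external storage.

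In this work we determine the price for nearly orthogonal classes, the standard examples of classes that are hard for statistical queries. We prove a leakage bound for every such class in the parameter range above, valid even with exponentially many records. We then show that linear classes attain it, including the leading constant. To our knowledge, neither result was known. The matching protocol also shows why existing memory lower bounds cannot simply be converted into leakage bounds. A server that learns essentially nothing about the records can reduce the memory needed for parity learning from quadratic to linear.

## Results

### Overall framework

Let $\Theta$ be a class of $2^P$ functions $\theta:\mathcal X\to\{\pm1\}$, so that a model takes $P$ bits to describe. The target $\theta$ is uniform on $\Theta$. The meter receives records $Z_t=(X_t,\theta(X_t))$ for $t=1,\dots,n$, where the inputs are independent draws from a distribution $\mu$. Logarithms and information are in bits unless stated otherwise.

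- **Memory.** Between records the meter retains a secret state $M_t\in\{0,1\}^S$. The initial state is fixed.
- **Interaction.** At step $t$, the pair $(\Pi_t,M_t)$ is drawn from an arbitrary kernel given $(\Pi_1,\dots,\Pi_{t-1},M_{t-1},Z_t)$. The message $\Pi_t$ takes countably many values and contains everything the server sees in that step, including its own coins. Communication and computation within a step are unlimited. The server's view is $\Pi=(\Pi_1,\dots,\Pi_n)$.
- **Prediction.** The pair $(\Pi,M_n)$ determines a possibly randomized classifier. The trained model may therefore remain split between the two parties.
- **Leakage.** The leakage is $L=I(Z_1,\dots,Z_n;\Pi\mid\theta)$. Conditioning on $\theta$ means that learning the target is free, as in refs. 11–13.

The framework allows any cut layer, auxiliary network, distillation rule, compression or added noise. It also covers several meters that take turns, or whose memories total $S$ bits. Edge and cloud servers count as one party.

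### Leakage of offloaded training

Suppose distinct members of $\Theta$ have correlation at most $2^{-\kappa/2}$ in absolute value. Call a run successful if the classifier has accuracy at least $\frac12+2^{-\kappa/4}$. Let $\sigma>0$ be a small slack parameter, with $\kappa\le\sigma P$ and $n,P\le2^{\sigma^3\kappa/2}$. Theorem 1 states that a protocol with success probability $p$ has

$$L\ \ge\ \kappa\,\big[\,p\,(P-S)-54\sigma P\,\big].$$

Within this range, more data does not weaken the bound.

For uniform $d$-bit inputs and $\kappa=(1-o(1))d$, the leakage has a concrete form (Theorem 2). From its view alone, the server can produce a list of candidates, one of which consists of about $P-S$ actual training records. Selecting the right candidate takes only $o(Pd)$ further bits.

### Optimal splitting

For linear classes over $\mathbb F_2$, the meter can upload about $P-S$ records and convey the rest of the model through random sums of fresh records (Theorem 3). For an explicit class of trace polynomials, this matches the lower bound (Corollary 1 and Table 1).

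**Table 1 | Training the explicit class with $2^{o(d)}$ records**

| Approach | Meter memory (bits) | Leakage (bits) |
|---|---|---|
| Uploading raw records | $0$ | $(1+o(1))Pd$ |
| Best split protocol, $0\le\alpha\le1$ | $\alpha P$ | $(1-\alpha+o(1))Pd$ |
| Random sums only | $P+1$ | $2^{-\Omega(P)}$ |
| Training on the meter alone | $\Omega(Pd)$, by ref. 8 | $0$ |

For this class, a meter holding 5% of the model can asymptotically remove only 5% of the leakage of raw upload. At the other end, Theorem 3 applies to parities, where $P=d$. It learns them with $d+1$ bits on the meter, $O(d^2)$ records and exponentially small leakage. Without the server, parities require $\Omega(d^2)$ bits or exponentially many records [6].

### Impact on private training

For the explicit class, differential privacy rules out any substantial offloading. A private protocol with $\varepsilon\le1$, $\delta\le1/n$ and $n=2^{o(d)}$ needs $(1-o(1))P$ bits on the meter (Corollary 2). A trusted curator with unrestricted memory needs only $O(P/\varepsilon)$ records [14].

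Every member of this class is computed by a feedforward ReLU network with $O(P\log^2d)$ nonzero weights. The lower bounds therefore also apply to any protocol that claims to learn all networks of that size from $2^{o(d)}$ records.

## Discussion

The split ratio is usually treated as a trade-off between memory and speed. Our results show that it can also fix the best attainable privacy, whatever the architecture or noise mechanism. No general-purpose protocol in this framework can make offloading free of leakage.

The results have several limits. First, they are asymptotic, and the constants are not optimized. Second, they concern weakly correlated classes. They do not cover models learnable by statistical queries, and they make no claim about the load data in ref. 3. Third, the server has unlimited computing power and the meter reads each record once. Computational encryption, secure aggregation and non-colluding servers lie outside the framework. Fourth, the upper bound controls mutual information under the stated distribution, and does not give worst-case differential privacy.

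Two questions remain open. One is whether the bound holds with $S$ bits per meter when many meters interleave their messages. The other is whether $P+o(P)$ bits suffice for differentially private learning of the explicit class.

## Methods

### Leakage analysis

**Assumption 1. (Near orthogonality):** For a positive integer $\kappa$ and all distinct $\theta,\theta'\in\Theta$,
$$|\mathbb E_{x\sim\mu}\theta(x)\theta'(x)|\le2^{-\kappa/2}.$$

**Assumption 2. (Scale):** For some $\sigma\in(0,1/54)$, we have $\kappa\le\sigma P$ and $\max\{n,P\}\le2^{\sigma^3\kappa/2}$.

**Theorem 1. (Leakage bound):** *Under Assumptions 1 and 2, suppose a protocol with $S$ bits of memory attains accuracy at least $\frac12+2^{-\kappa/4}$ with probability $p$. Then*
$$L\ge\kappa\,[\,p(P-S)-54\sigma P\,].\tag{1}$$

Theorem 1 follows from a reconstruction theorem for uniform inputs. An *indexed record* is a pair $(t,z)$, and it is *correct* if $Z_t=z$.

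**Theorem 2. (Reconstruction):** *Let $\sigma\in(0,1/54)$, $d\le\sigma P$ and $P\le n\le2^{\sigma^3d}$. Let $\mu$ be uniform on $\{0,1\}^d$, and let distinct members of $\Theta$ have correlation at most $\lambda:=2^{-(1-\sigma^3)d/2}$ in absolute value. Suppose $(\Pi,M_n)$ determines a list of at most $2^d$ hypotheses that contains $\theta$ with probability $p$. Assume that $u:=\lceil P-S-50\sigma P\rceil\ge1$.*

*Then $\Pi$ determines a collection of sets of indexed records with the following properties.*

1. *Each set has distinct indices and size between $u$ and $P$.*
2. *At most $2^{2\sigma df}$ sets have size $f$.*
3. *With probability at least $p-2^{-\sigma P}$, some set is entirely correct.*

*Moreover,*
$$L\ge(p-2^{-\sigma P})(1-3\sigma)\,du-1.\tag{2}$$

The proof adds an imaginary auditor, who publishes records once they become too predictable from the server's view. It then shows that the unpublished records carry only $O(\sigma P)$ bits about the target. The reason is that their effect on the likelihood must pass through a subspace of dimension about $2^S$, while each record spreads that effect over about $2^d$ times as many directions.

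The auditor uses the decomposition into fixed and dense parts from ref. 18, in the language of spread families [19]. Setting aside a short list of exceptional hypotheses follows refs. 7 and 8. The new ingredient is the contraction argument in Lemmas 3 and 4, which tolerates a public transcript of any length. Theorems 2 and 1 are proved in Supplementary Proofs 1 and 2.

### Leakage-optimal model splitting

A class is *linear* if its labels, written in $\mathbb F_2$, are $y=\langle\theta,\phi(x)\rangle$, where $\theta\in\mathbb F_2^P$ and $\phi:\{0,1\}^d\to\mathbb F_2^P$ is fixed. Put $s=\min\{P,\max\{S-1,0\}\}$. The protocol has two stages.

**Upload.** This stage is skipped if $s=P$. Let $U$ be the span of the features uploaded so far. For $16P$ steps, the meter uploads its record if $\dim U<P-s$ and $\phi(x)\notin U$. The protocol stops with failure if it does not reach $\dim U=P-s$.

**Random sums.** This stage is skipped if $s=0$. Publicly fix a basis $e_1,\dots,e_s$ of a complement of $U$. For each new record, write $\phi(x)=v+\sum_ia_ie_i$ with $v\in U$, and put $b=y-\langle\theta,v\rangle$. The uploaded labels determine $\langle\theta,v\rangle$, so the meter can compute $(a,b)$.

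In each of $2P$ rounds, the meter reads $8P$ records. It adds each pair $(a,b)$ to an initially zero accumulator with probability $1/2$, and publishes the accumulator at the end of the round. The server solves the resulting linear system. Such random subset sums are familiar from Regev's cryptosystem [20].

**Theorem 3. (Matching protocol):** *For a linear class whose pairwise correlations are at most $1/2$ in absolute value, this protocol uses $S$ bits of memory and at most $32P^2$ records. The server recovers $\theta$ with probability at least $1-3\cdot2^{-P}$, and*
$$L\le(P-s)d+16P\cdot\mathbf 1\{s<P\}+2P^2\,2^{-2P}.\tag{3}$$

The protocol runs in polynomial time whenever $\phi$ is computable in polynomial time. Theorem 3 is proved in Supplementary Proof 3.

### An explicit class

Identify $\{0,1\}^d$ with $\mathbb F_{2^d}$ and let $\mu$ be uniform. For $P=rd$, consider the class

$$x\mapsto(-1)^{\operatorname{Tr}\left(\sum_{i=1}^r\theta_ix^{2i-1}\right)},\qquad\theta_1,\dots,\theta_r\in\mathbb F_{2^d}.\tag{4}$$

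In both corollaries, $d\to\infty$, $r\to\infty$ and $\log r=o(d)$. Success means accuracy at least $\frac12+2^{-\kappa/4}$, with $\kappa=\lfloor d-2\log(2r)\rfloor$.

**Corollary 1. (Exact trade-off):** *For class (4), fix $\alpha\in[0,1]$ and let $S=\lfloor\alpha P\rfloor$ and $32P^2\le n\le2^{o(d)}$. The least leakage of a protocol with success probability $1-o(1)$ is $(1-\alpha+o(1))Pd$.*

**Corollary 2. (Differential privacy):** *For class (4), suppose that $\Pi$ is $(\varepsilon,\delta)$-differentially private under replacement of one record, with $\varepsilon\le1$, $\delta\le1/n$ and $n\le2^{o(d)}$. If the success probability is bounded away from zero, then $S\ge(1-o(1))P$.*

Both corollaries are proved in Supplementary Proof 4.

## Supplementary Information

### Supplementary Proof 1. Theorem 2

The hypotheses give $S\le P$ and $\sigma^3d\ge\log P\ge5$. Put

$$R_1=2^{\sigma d},\qquad R_0=2^{\sigma^2d},\qquad\eta=2^{-3P},\qquad k=\frac{8P}{\sigma d}.$$

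Then $k\le\sigma P$ and $R_0^k=2^{8\sigma P}$.

Let $\mathbb P_0$ be the law of the protocol when the records $Z_t=(X_t,Y_t)$ are independent and uniform on $\{0,1\}^d\times\{\pm1\}$. Let $\mathbb P_\theta$ be its law under target $\theta$. Define vectors in $\mathbb R^\Theta$ by

$$\chi_t(\theta)=Y_t\theta(X_t),\qquad\chi_T=\prod_{t\in T}\chi_t,$$

with products taken entrywise. Up to time $t$, the density of $\mathbb P_\theta$ with respect to $\mathbb P_0$ is $\prod_{i\le t}(1+\chi_i(\theta))$.

#### Step 1: The auditor

A random set $D$ is *$R$-spread* if $\Pr(B\subseteq D)\le R^{-|B|}$ for every set $B$.

**Lemma 1.** *Let $D$ be a random subset of a finite set, and let $R>1$. There is a sequence of distinct sets, called cores, with the following properties when $D$ is assigned to the first core it contains.*

1. *$D$ is unassigned with probability at most $\eta$.*
2. *Each core $A$ has $\Pr(A\subseteq D)\ge\eta R^{-|A|}$.*
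3. *Given that $D$ is assigned to $A$, the set $D\setminus A$ is $R$-spread.*
4. *For each $a\ge0$, at most $4PR^a$ cores have size at most $a$.*

*Proof.* While the unassigned mass $m$ exceeds $\eta$, choose an inclusion-maximal $A$ such that the unassigned sets containing $A$ have mass at least $mR^{-|A|}$. The empty set satisfies this inequality, so a choice exists. Assign those sets to $A$.

Properties 1 and 2 are immediate, and maximality gives property 3. A core of size at most $a$ multiplies $m$ by at most $1-R^{-a}$. There are therefore at most $1+R^a\ln(1/\eta)\le4PR^a$ such cores. ∎

The auditor partitions the records seen so far into *published* records $F_t$, *held* records $E_t$ and *discarded* records $K_t$. We use the same symbols for their index sets. The auditor does not affect the protocol. Write $W_t=(M_t,E_t)$, and let $\Gamma_t$ consist of the messages and the auditor's announcements through time $t$.

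After the protocol's step $t$, the auditor forms $D=E_{t-1}\cup\{(t,Z_t)\}$ and acts as follows.

1. It applies Lemma 1 with $R_1$ to the $\mathbb P_0$-law of $D$ given $(\Gamma_{t-1},\Pi_t)$. Let $A$ be the core to which the actual $D$ is assigned.
2. It checks that the actual state $M_t$ has $\mathbb P_0$-probability at least $\eta2^{-S}$ given $(\Gamma_{t-1},\Pi_t,A)$.
3. It applies Lemma 1 with $R_0$ to the $\mathbb P_0$-law of $D\setminus A$ given $(\Gamma_{t-1},\Pi_t,A,M_t)$. Let $E_t$ be the assigned core.

If all three operations succeed, it publishes $A$, holds $E_t$ and discards the rest of $D$. Otherwise it announces an *overflow*, publishes all of $D$ and holds nothing. These rules are defined recursively from $\mathbb P_0$, and the same rules are used under every $\mathbb P_\theta$.

The pair $(\Gamma_t,W_t)$ is thus drawn from a kernel given $(\Gamma_{t-1},W_{t-1},Z_t)$. It also determines the three index sets.

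**Lemma 2.** *For every $t$, the following hold.*

1. *An overflow at time $t$ has $\mathbb P_0$-probability at most $3\eta$.*
2. *We have $|E_t|\le k$. Given $\Gamma_t$, the variable $W_t$ takes at most $4P\,2^{S+8\sigma P}$ values.*
3. *For each value $(\gamma,w)$ of $(\Gamma_t,W_t)$, each $T\subseteq K_t$ and each $a$,*
$$\mathbb P_0(Z_T=a\mid\gamma,w)\le(t/R_0)^{|T|}.$$

*Proof.* Each operation fails with probability at most $\eta$, which proves part 1.

Without overflow, the chosen core $E_t$ lies in $D\setminus A$ with probability at least $\eta^22^{-S}R_0^{-|E_t|}$ given $(\Gamma_{t-1},\Pi_t,A)$. By spreadness, this probability is at most $R_1^{-|E_t|}$. Hence
$$|E_t|\le\frac{S+6P}{(\sigma-\sigma^2)d}\le k.$$
Property 4 of Lemma 1 bounds the number of cores for each of the $2^S$ states. This proves part 2.

For part 3, use induction on $t$. Given $(\gamma,w)$, the set discarded at step $t$ is $R_0$-spread. Given $(\Gamma_{t-1},W_{t-1})$, previously discarded records are independent of everything in step $t$. Summing over the subset $T'\subseteq T$ discarded at step $t$ gives the bound

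$$\sum_{T'\subseteq T}R_0^{-|T'|}\Big(\frac{t-1}{R_0}\Big)^{|T\setminus T'|}=(t/R_0)^{|T|}.\qquad∎$$

#### Step 2: Low-dimensional subspaces

Fix a value $(\gamma,w)$ at time $t$. A set $T\subseteq[t]$ has *type* $(H,j)$ if

$$T\cap F_t=\emptyset,\qquad T\cap E_t=H,\qquad|T\cap K_t|=j.$$

Define
$$g_t(\gamma,w,H,j)=\sum_{T\text{ of type }(H,j)}\mathbb E_0\big[\mathbf 1\{\Gamma_t=\gamma,W_t=w\}\,\chi_T\big].$$

We define two orthogonal projections $Q_t$ and $B_t$ on $\mathbb R^\Theta$, recursively and as functions of $\Gamma_t$. Write $N_t=B_0\cdots B_t$ and $N_{-1}=I$.

- $Q_t$ projects onto the span of the vectors $N_{t-1}g_t(\gamma,w,H,j)$ over all $w,H,j$.
- A hypothesis $\theta$ is *flagged* at time $t$ if $Q_t(\theta,\theta)>\lambda^2$. The diagonal projection $B_t$ sets the flagged coordinates to zero.

By Lemma 2,
$$\operatorname{tr}Q_t\le4P\,2^{S+8\sigma P}\,2^k(n+1)\le2^{S+10\sigma P}.$$
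Since $\lambda^{-2}\le2^d\le2^{\sigma P}$,

$$\text{at most }2^{S+11\sigma P}\text{ hypotheses are flagged at time }t.\tag{5}$$

None is flagged at time $0$, because $Q_0(\theta,\theta)=2^{-P}\le\lambda^2$.

Let $v_{\emptyset,0}$ be the all-ones vector. For $T\subseteq[t]$, put

$$v_{T,t}=\operatorname{diag}(\chi_t)^{\mathbf 1\{t\in T\}}\,B_{t-1}Q_{t-1}\,v_{T\setminus\{t\},\,t-1}.$$

This vector depends only on $\Gamma_{t-1}$ and $Z_T$. The next lemma says that inserting the projections $Q_t$ does not change the sums we need.

**Lemma 3.** *For all $\gamma,w,H,j$,*

$$\sum_{T\text{ of type }(H,j)}\mathbb E_0\big[\mathbf 1\{\Gamma_t=\gamma,W_t=w\}\,v_{T,t}\big]=N_{t-1}\,g_t(\gamma,w,H,j).\tag{6}$$

*Proof.* The case $t=0$ is immediate. For the induction step, let $\gamma'$ be the prefix of $\gamma$ through time $t-1$. Split the expectation according to $W_{t-1}=w'$ and $Z_t=z$, and split the sum according to whether $t\in T$.

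In each part, the sets $T\setminus\{t\}$ that occur form a union of types for $(\gamma',w')$. This is because membership of a type constrains $T\cap K_{t-1}$ only through its size. By the Markov property, the left side of (6) is therefore a linear combination, with diagonal matrices as coefficients, of the vectors

$$B_{t-1}Q_{t-1}\sum_{T'\text{ of type }(H',j')}\mathbb E_0\big[\mathbf 1\{\Gamma_{t-1}=\gamma',W_{t-1}=w'\}\,v_{T',t-1}\big].$$

The same combination of the vectors $g_{t-1}(\gamma',w',H',j')$ equals $g_t(\gamma,w,H,j)$.

By induction, the displayed sum equals $N_{t-2}g_{t-1}(\gamma',w',H',j')$, which $Q_{t-1}$ fixes. The displayed vector is thus $N_{t-1}g_{t-1}(\gamma',w',H',j')$. Diagonal matrices commute, so (6) follows. ∎

#### Step 3: Contraction

For $T\subseteq[t]$, put $h(\gamma,a)=\mathbb P_0(\Gamma_t=\gamma\mid Z_T=a)$. Define the matrix

$$\rho_{T,t}(\gamma)=\mathbb E_a\Big[\sqrt{h(\gamma,a)}\;v_{T,t}\,v_{T,t}^{\mathsf T}\Big],$$

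where $a$ is uniform and $v_{T,t}$ is evaluated at $(\gamma,a)$. Write $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 4.** $\displaystyle\sum_\gamma\|\rho_{T,t}(\gamma)\|_F^2\le2^{2P}(2\lambda^2)^{|T|}$.

*Proof.* At time $0$ the left side is $2^{2P}$. Fix a history $\gamma'$ at time $t-1$. For every extension $\gamma$ of $\gamma'$, the vector $v(a)=v_{T,t}$ is the same, and

$$\|\rho_{T,t}(\gamma)\|_F^2=\mathbb E_{a,a'}\Big[\sqrt{h(\gamma,a)h(\gamma,a')}\,\langle v(a),v(a')\rangle^2\Big].$$

Summing $h(\gamma,a)$ over these extensions gives $\mathbb P_0(\Gamma_{t-1}=\gamma'\mid Z_T=a)$, which does not depend on the value of $Z_t$. Apply Cauchy–Schwarz to the sum over extensions, using $\langle v(a),v(a')\rangle^2\ge0$. With $\rho'=Q_{t-1}\,\rho_{T\setminus\{t\},t-1}(\gamma')\,Q_{t-1}$, this gives

$$\sum_{\gamma\text{ extending }\gamma'}\|\rho_{T,t}(\gamma)\|_F^2\le\begin{cases}\|B_{t-1}\rho'B_{t-1}\|_F^2,&t\notin T,\\ \|G\circ(B_{t-1}\rho'B_{t-1})\|_F^2,&t\in T.\end{cases}$$

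Here $G(\theta,\theta')=\mathbb E_x\theta(x)\theta'(x)$, and $\circ$ is the entrywise product.

The first expression is at most $\|\rho'\|_F^2$. In the second, the off-diagonal entries contribute at most $\lambda^2\|\rho'\|_F^2$. For an unflagged $\theta$ with coordinate vector $e_\theta$,

$$\rho'(\theta,\theta)^2=\langle Q_{t-1}e_\theta,\rho'e_\theta\rangle^2\le Q_{t-1}(\theta,\theta)\,\|\rho'e_\theta\|^2\le\lambda^2\|\rho'e_\theta\|^2.$$

The diagonal entries thus also contribute at most $\lambda^2\|\rho'\|_F^2$. Finally, $\|\rho'\|_F\le\|\rho_{T\setminus\{t\},t-1}(\gamma')\|_F$. Sum over $\gamma'$ and apply induction. ∎

#### Step 4: The likelihood of a history

**Lemma 5.** *For each $t$ there is a function $\Delta_t\ge0$ with $\sum_\gamma\Delta_t(\gamma)\le2^{-3P}$ such that, whenever $\theta$ is not flagged before time $t$ along $\gamma$,*

$$\mathbb P_\theta(\Gamma_t=\gamma)\le2^{|F_t|+k}\Big(2^{33\sigma P}\,\mathbb P_0(\Gamma_t=\gamma)+\Delta_t(\gamma)\Big).\tag{7}$$

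*Proof.* Write $p_\gamma=\mathbb P_0(\Gamma_t=\gamma)$. Every factor $1+\chi_i(\theta)$ lies in $[0,2]$. Bounding the factors of published and held records by $2$ gives

$$\mathbb P_\theta(\Gamma_t=\gamma)\le2^{|F_t|+k}\sum_j\sum_wg_t(\gamma,w,\emptyset,j)(\theta).$$

Let $j_0=\lceil32P/(\sigma^2d)\rceil$. The terms with $j<j_0$ total at most
$$2n^{j_0-1}p_\gamma\le2^{33\sigma P}p_\gamma.$$

Since $\theta$ has not been flagged, Lemma 3 bounds the remaining terms by

$$\Delta_t(\gamma):=\sum_{|T|\ge j_0}\Delta_T(\gamma),\qquad\Delta_T(\gamma):=\max_{\theta'}\mathbb E_a\big[q(a)\,|v_{T,t}(\theta')|\big],$$

where $q(a)=\mathbb P_0(\Gamma_t=\gamma,\ T\subseteq K_t\mid Z_T=a)$.

Let $j=|T|$ and $\Lambda=2^{d+1}n/R_0$. We have $\mathbb E_aq(a)\le p_\gamma$ and $q(a)\le h(\gamma,a)$. Part 3 of Lemma 2 also gives $q(a)\le\Lambda^jp_\gamma$. Hence $q(a)\le(\Lambda^jp_\gamma h(\gamma,a))^{1/2}$, and Cauchy–Schwarz yields

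$$\Delta_T(\gamma)^2\le p_\gamma\,(\Lambda^jp_\gamma)^{1/2}\,\|\rho_{T,t}(\gamma)\|_F.$$

By Hölder's inequality and Lemma 4,

$$\sum_\gamma\Delta_T(\gamma)\le\Lambda^{j/4}\Big(\sum_\gamma\|\rho_{T,t}(\gamma)\|_F^2\Big)^{1/4}\le2^{P/2}(2\lambda^2\Lambda)^{j/4}.$$

There are at most $n^j$ sets of size $j$, and
$$2\lambda^2\Lambda n^4\le2^{2+6\sigma^3d-\sigma^2d}\le2^{-\sigma^2d/2}.$$
Therefore

$$\sum_\gamma\Delta_t(\gamma)\le2^{P/2}\sum_{j\ge j_0}2^{-\sigma^2dj/8}\le2^{-3P}.\qquad∎$$

#### Step 5: Success forces publication

Now let $\theta$ be uniform and run the protocol under $\mathbb P_\theta$. Consider three events.

- **(a)** The target is first flagged at a time $t$ with $|F_t|<u$.
- **(b)** An overflow occurs at a time $t$ with $|F_{t-1}|<u$, and the target was not flagged before $t$.
- **(c)** The final list contains the target, $|F_n|<u$, and the target was not flagged before time $n$.

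By (5) and (7), event (a) has probability at most

$$n\,2^{-P}\,2^{S+11\sigma P}\,2^{u+k}\,(2^{33\sigma P}+1)\le2^{-4\sigma P}.$$

The same bound holds for (c), because the final lists over all states $M_n$ contain at most $2^{S+d}$ hypotheses. In event (b) we have $|F_t|\le u+k$. By (7) and part 1 of Lemma 2, its probability is at most

$$n\,2^{u+2k}\big(3\eta\,2^{33\sigma P}+2^{-3P}\big)\le2^{-P}.$$

If the final list contains the target and none of these events occurs, then $|F_t|$ reaches $u$ with no overflow up to and including that time. This happens with probability at least $p-2^{-\sigma P}$. At the first such time, $F_t$ is a set of $f$ correct records, where $u\le f\le u+k\le P$.

Let the collection consist of all sets that can arise in this way for the given $\Pi$. To count those of size $f$, first specify the publication times with multiplicity, in at most $n^f$ ways. Given $\Pi$ and the earlier announcements, a published core of size $a\ge1$ has at most $4PR_1^a\le(4PR_1)^a$ possibilities. There are thus at most $(4nPR_1)^f\le2^{2\sigma df}$ sets of size $f$. This proves properties 1–3.

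Finally, suppose the records are resampled independently of $\Pi$ given $\theta$. A fixed set of size $f$ is then correct with probability at most $2^{-df}$. So some set in the collection is correct with probability at most

$$\sum_{f\ge u}2^{-(1-2\sigma)df}\le2^{-(1-3\sigma)du}.$$

The leakage $L$ is the relative entropy between the true joint law and this resampled law. If an event has probabilities $a$ and $b$ under two laws, their relative entropy is at least $a\log(1/b)-1$. This gives (2). ∎

### Supplementary Proof 2. Theorem 1

We may assume $n\ge P$ by adding ignored records. We may also assume $u=\lceil P-S-50\sigma P\rceil\ge1$, since otherwise (1) is trivial.

**From a classifier to a list.** Let $c:\mathcal X\to[-1,1]$ be the mean prediction of a classifier, and put $\beta=2^{-\kappa/2}$. Suppose $m$ hypotheses satisfy $\mathbb E[c\,\theta]\ge2\sqrt\beta$. Cauchy–Schwarz applied to their sum gives $4\beta m^2\le m+\beta m^2$, so $m\le2^\kappa$. Thus $(\Pi,M_n)$ determines a list of at most $2^\kappa$ hypotheses that contains the target whenever the run succeeds.

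**From general inputs to uniform inputs.** Draw a table $\xi$ of $2^\kappa$ independent inputs from $\mu$, indexed by $\{0,1\}^\kappa$. Consider the class $i\mapsto\theta(\xi_i)$ with uniform $i$. Run the given protocol on the records $(\xi_{J_t},\theta(\xi_{J_t}))$, where the indices $J_t$ are independent and uniform.

By Hoeffding's inequality and a union bound, with probability at least $1-2^{-P}$ all pairwise correlations in the table are at most

$$(1+3\sqrt P)\,2^{-\kappa/2}\le2^{-(1-\sigma^3)\kappa/2}$$

in absolute value. The last inequality uses $16P\le P^2\le2^{\sigma^3\kappa}$. For such tables, Theorem 2 applies with $d=\kappa$.

Let $C$ indicate that some index repeats, so $\Pr(C=1)\le n^22^{-\kappa}$. Given $C=0$, the records have exactly their original law, and $\Pi$ depends on $(J,\xi)$ only through the records. The success probability in the table experiment is therefore at least $p-n^22^{-\kappa}$, and

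$$I(J;\Pi\mid\theta,\xi)\le1+\Pr(C=1)\,n\kappa+L\le L+2.$$

Averaging (2) over the tables gives

$$L\ge\big(p-n^22^{-\kappa}-2^{-P}-2^{-\sigma P}\big)(1-3\sigma)\kappa u-3.$$

The three terms subtracted from $p$ total at most $\sigma/2$. Also $u\le P$, $(1-3\sigma)u\ge P-S-53\sigma P$ and $3\le\sigma\kappa P/2$. These inequalities give (1). ∎

### Supplementary Proof 3. Theorem 3

The correlation assumption implies that every nonzero linear functional of $\phi(X)$ vanishes with probability at most $3/4$.

In the upload stage, each step increases $\dim U$ with probability at least $1/4$ until the required dimension is reached. By a Chernoff bound, the stage fails with probability at most $e^{-9P/8}\le2^{-P}$. Given $\theta$, its transcript is determined by the upload times and at most $P-s$ inputs. Its entropy is therefore at most $16P+(P-s)d$.

In the second stage the accumulator has $s+1\le S$ bits. Every pair $(a,b)$, and hence every published sum, satisfies $b=\sum_ia_i\langle\theta,e_i\rangle$.

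In one round, the $8P$ vectors $a$ fail to span $\mathbb F_2^s$ with probability at most $2^s(3/4)^{8P}\le2^{-2P}$. Given the records, their random subset sum is uniform on their span. Given $\theta$, this sum also determines the last published bit. The round therefore adds at most
$$s-\mathbb E[\dim\operatorname{span}]\le P\,2^{-2P}$$
to the leakage. The chain rule over the $2P$ rounds gives (3).

If every round spans, the published vectors are independent and uniform on $\mathbb F_2^s$. They then fail to span with probability at most $2^{s-2P}\le2^{-P}$. The total failure probability is at most $2^{-P}+2P\,2^{-2P}+2^{-P}\le3\cdot2^{-P}$. ∎

### Supplementary Proof 4. Corollaries 1 and 2

Class (4) is linear over $\mathbb F_2$. The Weil–Carlitz–Uchiyama bound [21] states that a polynomial $f$ of odd degree over $\mathbb F_{2^d}$ satisfies

$$\Big|\sum_x(-1)^{\operatorname{Tr}f(x)}\Big|\le(\deg f-1)\,2^{d/2}.$$

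Pairwise correlations are therefore at most $2r\,2^{-d/2}$. Assumption 1 holds with the stated $\kappa=(1-o(1))d$.

**Corollary 1.** Take $\sigma=\max\{1/r,\ (2\log(2n)/\kappa)^{1/3}\}$, which tends to zero. Assumption 2 holds for large $d$, as do the conditions on the class and on $n$ in Theorem 2. Theorem 1 gives $L\ge(1-\alpha-o(1))Pd$. Theorem 3 gives the matching upper bound, with any extra records ignored. ∎

**Corollary 2.** Build a protocol on $n$ blocks of $n$ records each. The meter secretly selects one uniform record from each block by reservoir sampling, using $d+1$ extra bits. At the end of the block it passes that record to the original protocol. The success probability is unchanged.

By amplification under sampling without replacement [23], the new view is $(\varepsilon',\delta/n)$-differentially private, where
$$\varepsilon'=\ln\big(1+(e^\varepsilon-1)/n\big)\le\min\{1,2/n\}.$$

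We use Proposition 6.1 of ref. 13. For $\varepsilon'\le1$, an $(\varepsilon',\delta')$-private algorithm on $N$ independent records, each of entropy $H$ nats, reveals at most $N[\varepsilon'^2/2+\delta'(H+3)]$ nats about them. Applying this for each $\theta$, with $N=n^2$, shows that the new protocol has leakage $O(1+n\delta d)=O(d)$.

Since $n^2$ and $P$ are $2^{o(d)}$, Theorem 1 applies with some $\sigma\to0$. It gives $p(P-S-d-1)\le54\sigma P+O(1)$. As $d=o(P)$ and $p$ is bounded away from zero, $S\ge(1-o(1))P$. ∎

**Network representation.** Horner's rule evaluates (4) with $O(r)$ field operations and one trace. Each takes $O(d\log^2d)$ Boolean gates by fast polynomial arithmetic [22]. Each gate is computed exactly on Boolean inputs by a constant number of ReLU units. This gives a feedforward network with $O(P\log^2d)$ nonzero weights.
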